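# Negative Sampling at Low Precision: The Efficiency Bound for Rare Events Data under a Storage Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Imbalanced data are often subsampled to save storage for models that will be fitted later. We determine how much information can be kept in $B$ bits when every encoding of the data is allowed. The covariates have dimension $d$. The later model is a smooth function of a few linear features, which have weak effects and are unknown when the data are stored. For every integer $r\ge2$ and $d^{r-1}\log d\ll B\ll d^r$, we find the exact efficiency bound. It is approached by storing moments of order below $r$, drawing a nonuniform sample, coding each sampled instance at finite precision, and correcting the log odds separately for each polynomial degree of the score. No coreset, sketch, synthetic dataset or other joint code does better. For a quadratic or cubic effect whose moments do not fit in the budget, the best precision for a negative instance is 0.91 or 1.37 bits per coordinate, respectively, whatever the imbalance.

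## 1 Introduction

When positive instances are rare, it is common to keep them and discard most of the negative ones. Wang (2020) studied this practice under uniform sampling. Wang, Zhang and Wang (2021) treated nonuniform sampling and showed that correcting the log odds is more efficient than inverse probability weighting. Related results are given by Fithian and Hastie (2014), Han et al. (2020) and Wang and Kim (2022), and for sparse models by Wang et al. (2026). Efficiency bounds and optimal designs are also known for two-phase studies (Breslow et al., 2003; Tao et al., 2020).

These results take for granted that the object to be stored is a subsample. However, the motivation of Wang, Zhang and Wang (2021) is to reduce storage while serving several downstream models, and storage is measured in bits. The same bits could hold moments, coarsely rounded instances, a sketch, or a distilled dataset. We ask which variances can be attained by any such encoding followed by any asymptotically unbiased estimator.

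The closest earlier result is that of Liberty et al. (2016). For itemset frequencies, they show that uniform row sampling is space optimal up to constant or iterated-logarithmic factors, roughly until there is room to store all the answers. Comparisons of statistical efficiency depend on exactly these factors. Barnes et al. (2020) bound the Fisher information of quantized observations, and Hadar et al. (2019) find the sharp communication cost of estimating one correlation. Mentzer and Montanari (2024) study the tradeoff between the number of examples and the bits per example when examples are compressed separately. To our knowledge, no exact bound over all encodings was available for the models considered here. We obtain four results.

- We construct an estimator from low order moments and a low precision sample, and derive its asymptotic distribution.
- We prove that these estimators approach or improve on the variance of every procedure with the same storage. The comparison holds in the matrix order and loses no constant.
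- Behind this is an inequality of separate interest. For all degrees whose moments do not fit in the budget, any joint code for a high-dimensional Gaussian sample is dominated by one that codes the rows separately.
- We find the optimal precision for both classes when one such degree is present.

Section 2 states the problem, Section 3 gives the estimator, and Section 4 gives the converse. Section 5 treats the choice of precision, and Section 6 discusses limitations. All proofs follow the main text.

## 2 Problem setup and full data information

### 2.1 Downstream models

We observe $N$ independent copies of $(x,y)$, where $y\in\{0,1\}$ and $x=(u,z)$. The stratum $u$, such as a bin of a pilot score, takes finitely many values with fixed known probabilities $\gamma_u>0$. The vector $z\in\mathbb R^d$ has unknown conditional laws $Q=(Q_u)$. The log odds of $p(x;\theta)=\Pr(y=1\mid x)$ are

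$$g(x;\theta)=\alpha+f(u,Wz;\beta),\qquad \theta=(\alpha,\beta^\top)^\top,$$

where $W$ is a $k\times d$ matrix with orthonormal rows. The function $f$, the number $k$ and the dimension of $\theta$ are fixed.

A pilot value $\theta^*$ is given, with $\beta^*$ fixed, $\alpha^*\to-\infty$ and $n:=Ne^{\alpha^*}\to\infty$. The number of positive instances is of order $n$. The true parameter is $\theta=\theta^*+h/\sqrt n$ for an unknown fixed $h$. Write $\dot g(u,v)$ for the gradient of $g$ at $\theta^*$ when $Wz=v$, and $a^{\otimes2}=aa^\top$.

**Assumption 1.** Uniformly for $\beta$ near $\beta^*$, the function $f(u,v;\beta)$ is bounded, and its first two derivatives in $\beta$ are bounded by a polynomial in $\|v\|$. The gradient $\dot g(u,v)$ is continuous in $v$, and $f(u,v;\beta^*)=f_0(u)$.

Thus the pilot accounts for the strong effects, and the features $Wz$ have weak ones. An example is $f=f_0(u)+\tanh\{\beta^\top\phi(u,v)\}$ with $\beta^*=0$, where $\phi$ is a fixed ReLU network or a vector of polynomials.

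**Assumption 2.** Under each $Q_u$, all moments of $Wz$ converge to those of $\mathbb N(0,I_k)$, and all moments of $\|z\|^2/d$ converge to one.

The vector $z$ need not be normal. Near normality is typical for projections of standardized high-dimensional data (Diaconis and Freedman, 1984). No rate is imposed, so the law of $Wz$ is unknown on the scale $n^{-1/2}$. This is why information on the negative class is needed.

Decompose $\dot g(u,\cdot)=\sum_{j\ge0}\dot g_j(u,\cdot)$ in $L^2\{\mathbb N(0,I_k)\}$, where $\dot g_j$ is the Hermite component of degree $j$. For standard normal $v$, put

$$G_{uj}=\mathbb E\,\dot g_j^{\otimes2}(u,v),\qquad \nu_u=\gamma_ue^{f_0(u)},\qquad p_u=p(x;\theta^*).$$

The full data information divided by $n$ converges to $M_{\mathrm f}=\sum_u\sum_{j\ge0}\nu_uG_{uj}$, which we take to be positive definite.

### 2.2 Storage budget

A *procedure* consists of an encoder and an estimator. The encoder maps the whole dataset to a message $M$ with at most $2^B$ values. It knows everything above except $W$, $Q$ and $h$. The estimator $\hat\theta$ is computed later from $M$ and $W$. The two may share a random seed independent of the data, and their computing time is unrestricted.

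**Assumption 3.** As $N\to\infty$, we have $d\to\infty$ and $B/(nd)\to\kappa\in(0,\infty)$. For some integer $r\ge2$, $d^{r-1}\log d=o(B)$ and $B=o(d^r)$.

The first condition allows a bounded number of stored instances per positive instance. The second holds for some $r$ whenever $n\asymp d^a$ with $a>0$ not an integer.

We call a matrix $V$ *attainable* if some procedure has the following property. For every $h$ and every sequence $(W,Q)$ satisfying Assumption 2, the sequence $\sqrt n(\hat\theta-\theta)$ is tight, and each of its limit laws has mean zero and covariance matrix at most $V$. Matrices are compared in the positive semidefinite order.

## 3 Low precision sampling and log odds correction by degree

To store $z$ at *fidelity* $s\in[0,1)$ means to let the estimator recover

$$\hat z=\sqrt s\,z+\sqrt{1-s}\,\varepsilon,\qquad \varepsilon\sim\mathbb N(0,I_d),\tag{1}$$

with independent noise. As shown in Section S.1, this takes about $dR(s)$ bits, where

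$$R(s)=\tfrac12\log_2\frac1{1-s}.$$

A *design* $D$ is a collection of finite measures $\mu_{u0},\mu_{u1}$ on $[0,1)$, with the mass of $\mu_{u1}$ at most $\nu_u$. It stores about $n\mu_{uy}(\mathrm ds)$ instances of stratum $u$ and label $y$ at fidelity $s$. Its *cost* is $\sum_{u,y}\int R\,\mathrm d\mu_{uy}$.

**Algorithm 1 (Low precision sampling).**

1. For every $u$ and $j<r$, store the tensor $\sum_{i:u_i=u}(y_i-p_u)z_i^{\otimes j}$, with entries rounded to multiples of $d^{-r}$.
2. Independently for each instance, select it with fidelity $s_i\in\mathrm ds$ with probability $\pi_{u_iy_i}(\mathrm ds)$, where
$$\pi_{u1}=\mu_{u1}/\nu_u,\qquad \pi_{u0}=e^{\alpha^*}\mu_{u0}/\gamma_u.$$
3. For each selected instance, store $(u_i,y_i,s_i,\hat z_i)$.

Noise affects different degrees differently. By Mehler's formula,

$$\mathbb E\{\dot g_j(u,W\hat z)\mid u,z,s\}=s^{j/2}\dot g_j(u,Wz).\tag{2}$$

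An instance of fidelity $s$ therefore counts as $s^j$ instances at degree $j$. With the convention $0/0=0$, define

$$a_{uj}=\int s^j\mathrm d\mu_{u1},\quad b_{uj}=\int s^j\mathrm d\mu_{u0},\quad \xi_{uj}=\frac{a_{uj}}{a_{uj}+b_{uj}},\quad w_{uj}=\frac{a_{uj}b_{uj}}{a_{uj}+b_{uj}}.$$

When $a_{uj}$ and $b_{uj}$ are positive, $\xi_{uj}$ is the pilot probability after a log odds correction that depends on the degree:

$$\log\frac{\xi_{uj}}{1-\xi_{uj}}=g(x;\theta^*)+\log\frac{\int s^j\mathrm d\pi_{u1}}{\int s^j\mathrm d\pi_{u0}}.$$

The information matrix of the design is

$$J(D)=\sum_u\Big\{\sum_{j<r}\nu_uG_{uj}+\sum_{j\ge r}w_{uj}G_{uj}\Big\}.\tag{3}$$

For $K\ge r$, let $J_K(D)$ be the same sum restricted to $j\le K$. We use the one-step estimator $\hat\theta=\theta^*+n^{-1}J_K(D)^{-1}\Psi$, where

$$\Psi=\sum_{i=1}^N(y_i-p_{u_i})\sum_{j<r}\dot g_j(u_i,Wz_i)+\sum_{i\text{ selected}}\ \sum_{j=r}^K(y_i-\xi_{u_ij})\,s_i^{j/2}\,\dot g_j(u_i,W\hat z_i).\tag{4}$$

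The first sum can be computed from the stored tensors for any $W$. The use of (2) is in the spirit of corrected scores for measurement error (Stefanski, 1989).

**Theorem 1.** *Let $D$ be finitely supported with cost less than $\kappa$, and let $J_K(D)$ be nonsingular. Under Assumptions 1–3, Algorithm 1 can be implemented with $B$ bits outside an event of vanishing probability, and*

$$\sqrt n(\hat\theta-\theta)\longrightarrow\mathbb N\{0,J_K(D)^{-1}\}\quad\text{in distribution.}$$

*Consequently, $(1+\epsilon)J(D)^{-1}$ is attainable for every $\epsilon>0$ and every design of cost at most $\kappa$ with nonsingular $J(D)$.*

**Remark 1.** Suppose that all positive instances are kept, that negative ones are kept with probability $\pi(u)$, and that $s\to1$. Then $w_{uj}\to\nu_u/\{1+e^{\alpha^*+f_0(u)}/\pi(u)\}$. This is the weight in the matrix $\Lambda_{\mathrm{lik}}$ of Wang, Zhang and Wang (2021, Theorem 4). A split into a full data term and a sampled term, as in (3), also occurs for two-phase studies with weak effects (Tao et al., 2020).

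## 4 No encoding of the data is more efficient

### 4.1 The efficiency bound

Our main result is the converse of Theorem 1.

**Theorem 2.** *Under Assumptions 1 and 3, if $V$ is attainable, then there is a design $D$ of cost at most $\kappa$ such that $J(D)$ is nonsingular and*

$$V\ge J(D)^{-1}.$$

Theorems 1 and 2 determine the attainable set up to its boundary. In particular,

$$\inf_{V\text{ attainable}}\operatorname{tr}(V)=\inf_{\operatorname{cost}(D)\le\kappa}\operatorname{tr}\{J(D)^{-1}\}.$$

**Remark 2.** The encoder may read the data repeatedly, fit models, balance or reweight a sample, mix instances, or synthesize new ones. None of this improves on (3). Since $w_{uj}<\nu_u$, every procedure loses information as soon as the score has a component of degree at least $r$.

### 4.2 Joint coding does not help

Theorem 2 rests on the following inequality. For $\psi\in L^2\{\mathbb N(0,I_k)\}$, let $\|\psi\|_{(j)}$ be the norm of its Hermite component of degree $j$.

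**Theorem 3.** *Let $Z$ be an $L\times d$ standard normal matrix with rows $z_l$, and let $M$ be a function of $Z$ with at most $2^B$ values. Let $W$ be independent of $Z$ and uniform among $k\times d$ matrices with orthonormal rows. Suppose that $d\to\infty$, $B=O(Ld)$ and $L=o(d^{r-1})$ for an integer $r\ge2$.*

*There are probability measures $\lambda_1,\dots,\lambda_L$ on $[0,1)$, determined by the encoder, such that*

$$\sum_l\int R\,\mathrm d\lambda_l\le B/d+o(L).\tag{5}$$

*Moreover, whenever $\psi_1,\dots,\psi_L$ are chosen from a fixed finite set of mean zero functions in $L^2\{\mathbb N(0,I_k)\}$,*

$$\mathbb E\Big[\mathbb E\Big\{\sum_l\psi_l(Wz_l)\Bigm|M,W\Big\}^2\Big]\le\sum_l\Big\{\sum_{j<r}\|\psi_l\|_{(j)}^2+\sum_{j\ge r}\|\psi_l\|_{(j)}^2\int s^j\mathrm d\lambda_l\Big\}+o(L).\tag{6}$$

*The remainders are uniform over encoders and over these choices.*

The terms with $j\ge r$ are exactly what is obtained by storing row $l$ at a random fidelity with law $\lambda_l$. To construct $\lambda_l$, we draw two datasets that give the same message and take the singular values of their conditional cross-covariance.

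The proof draws on three existing ideas. The reduction to spherical harmonics is familiar from kernel regression (Ghorbani et al., 2021). Small and large overlaps are separated as in the study of associative memories (Newman, 1988). The entropy step is related to Wyner's common information for Gaussian sources and its relaxation (Sula and Gastpar, 2022).

## 5 Practical considerations: choosing the precision

For $j\ge2$, let $s_j$ minimize $R(s)/s^j$ on $(0,1)$, and let $\ell_j$ be the minimum. Then $\ell_j$ is the smallest price, in bits per coordinate, of one effective instance at degree $j$.

**Theorem 4.** *The minimizer $s_j$ is unique. Every design can be replaced by one supported on $[s_r,1)$ without raising its cost or lowering $J(D)$.*

*Suppose further that only one degree $j\ge r$ is present in the score. Then the replacement can be chosen so that all selected negative instances have fidelity $s_j$. In each stratum, the selected positive instances have a common fidelity of at least $s_j$, which exceeds $s_j$ only if all of them are selected.*

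| Degree $j$ | Fidelity $s_j$ | Bits per coordinate $R(s_j)$ | Price $\ell_j$ |
|---|---|---|---|
| 2 | 0.715 | 0.91 | 1.77 |
| 3 | 0.851 | 1.37 | 2.23 |
| 4 | 0.903 | 1.69 | 2.53 |
| 5 | 0.930 | 1.92 | 2.76 |

Extra storage for the negative class should thus buy more instances at the same precision. For the positive class, it buys precision once the instances run out.

As an illustration of (3), take $r=3$, one stratum with $\nu=1$, and a cubic effect. Keeping one negative per positive at 16 bits per coordinate uses $\kappa=32$. Even if rounding is ignored, log odds correction then retains half of the full data information about the effect.

With the same budget, store the positive instances at 5 bits per coordinate and spend the rest on negative instances at fidelity $s_3$. This gives $a=0.997$ and $b=12.1$, and retains 92% of the information. Half of the information is already retained at $\kappa=4.9$, with the positive instances at 2 bits.

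## 6 Conclusions and limitations

We have found the efficiency bound for rare events data stored in $B$ bits for later use with unknown features. Sampling and log odds correction are part of the optimal solution. They must be combined with low order moments and coarse coding, and the correction must depend on the degree.

The results have four limitations.

1. The analysis is local. It assumes a correct model, finitely many pilot strata, and weak effects of the new features.
2. The bound concerns procedures that are asymptotically unbiased over all covariate laws in Assumption 2. Further knowledge, such as sparsity of $z$, can lower the cost.
3. The boundary case $B\asymp d^r$ is not covered.
4. Our encoder takes time exponential in $d$. We have not analyzed fast quantizers or run experiments, and the figures in Section 5 are values of the asymptotic formulas.

# Proofs

Logarithms without a subscript are natural. The letter $C$ denotes constants that may change between occurrences.

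## S.1 Proof of Theorem 1

**Storage.** Each tensor entry is bounded by $\sum_i|y_i-p_{u_i}|(1+\|z_i\|)^r$, whose mean is $O(nd^{r/2})$. Since $n=o(d^{r-1})$, all entries are below $d^{2r}$ with probability tending to one. The tensors then take $O(d^{r-1}\log d)=o(B)$ bits. A fixed polynomial in $Wz$ has coefficient tensors of bounded Frobenius norm, so rounding changes (4) by $O(1)$.

We implement (1) by rejection sampling from the shared seed, an idea used by Harsha et al. (2010). Fix $\epsilon\in(0,1)$. Let $\Lambda$ be the density of (1), given $z$, relative to $\mathbb N(0,I_d)$. Then

$$\log\Lambda(\hat z)=dR(s)\log2+\tfrac s2(\|z\|^2-\|\varepsilon\|^2)+\sqrt{s(1-s)}\,z^\top\varepsilon.$$

Except with probability exponentially small in $d$, uniformly in $z$, we have $\|\varepsilon\|^2\ge(1-\epsilon)d$ and $z^\top\varepsilon\le\epsilon\|z\|\sqrt d$. In that case,

$$\log\Lambda(\hat z)\le m:=dR(s)\log2+\epsilon d+\big|\|z\|^2-d\big|.$$

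For each selected instance, read a fresh sequence of standard normal vectors from the seed. Accept each with probability $\min(1,e^{-m}\Lambda)$, and store the first accepted index. The accepted vector has a law exponentially close to (1) in total variation. The index exceeds $de^m$ with exponentially small probability.

There are $O_P(n)$ selected instances, and $n$ is at most polynomial in $d$, so we may ignore both errors. A self-delimiting code for the index uses at most $(1+\epsilon)m/\log2+O(\log d)$ bits. By the law of large numbers and Assumption 2, the total length is at most

$$nd\{\operatorname{cost}(D)+O(\epsilon)+o_P(1)\}.$$

For small $\epsilon$, this is below $B$ with probability tending to one.

**Limit law.** The statistic $\Psi$ is a sum of $N$ independent and identically distributed terms. Use (2) and the identities $(1-\xi_{uj})a_{uj}=\xi_{uj}b_{uj}=w_{uj}$. Given $x$, the contribution of a degree $j\ge r$ has mean

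$$\frac{w_{uj}}{\nu_u}\Big[p(x;\theta)-\{1-p(x;\theta)\}e^{\alpha^*+f_0(u)}\Big]\dot g_j(u,Wz)=\frac{w_{uj}}{\nu_u}\,\frac{p(x;\theta)-p_u}{1-p_u}\,\dot g_j(u,Wz).$$

For $j<r$, the mean is $\{p(x;\theta)-p_u\}\dot g_j(u,Wz)$. Assumption 1 gives

$$p(x;\theta)-p_u=e^{\alpha^*+f_0(u)}\Big[n^{-1/2}(1-p_u)^2h^\top\dot g(u,Wz)+O\{n^{-1}(1+\|Wz\|)^C\}\Big].$$

By Assumption 2, expectations of continuous functions of $Wz$ with polynomial growth converge to their normal values. Hence $\mathbb E\Psi/\sqrt n\to J_K(D)h$.

In the normal limit, terms of different degrees are uncorrelated, by Hermite orthogonality and (2). A degree $j<r$ contributes $\nu_uG_{uj}$ to the variance of $\Psi/\sqrt n$. A degree $j\ge r$ contributes

$$\{a_{uj}(1-\xi_{uj})^2+b_{uj}\xi_{uj}^2\}G_{uj}=w_{uj}G_{uj}.\tag{S.1}$$

The fourth moments of the $N$ terms sum to $O(n)$. Lyapunov's theorem gives $\Psi/\sqrt n\to\mathbb N\{J_K(D)h,J_K(D)\}$, which proves the limit law.

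For a general design, round the fidelities down to a fine finite grid, multiply the measures by a number slightly below one, and take $K$ large. The cost is then below $\kappa$, and the information is arbitrarily close to $J(D)$. ∎

## S.2 Proof of Theorem 2

We use Theorems 3 and 4, whose proofs do not depend on this section.

**Step 1: a random covariate law.** Fix $A\ge1$. Give each stratum $\lceil An\rceil$ atoms. Index all atoms by $l\le L$, and let $u(l)$ be the stratum of atom $l$. Assumption 3 gives $L=o(d^{r-1})$ and $B=O(Ld)$.

Let $\eta(u,v)$ be a vector function of the dimension of $\theta$, with mean zero and finite variance for standard normal $v$. It will be chosen in Step 3. Define a law $\mathbb P_h$ as follows.

- Draw $W$ uniformly.
- Given $W$, draw the atoms $\zeta_l$ independently. Their densities relative to $\mathbb N(0,I_d)$ are proportional to $\{1+h^\top\eta(u(l),W\zeta_l)/(2\sqrt n)\}^2$.
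- Let $Q_u$ be uniform on the atoms of stratum $u$. Draw the data from the model with $\theta=\theta^*+h/\sqrt n$.

Let $\mathcal Y$ consist of the seed, the labels, and the index of the atom used by each instance. The law $\mathbb P_0$ does not depend on $\eta$. Under it, $\mathcal Y$, $W$ and the standard normal atoms are independent. Expectations below are under $\mathbb P_0$. Set

$$\Delta_N=n^{-1/2}\Big\{\sum_i(y_i-p_{u_i})\dot g(u_i,Wz_i)+\sum_l\eta(u(l),W\zeta_l)\Big\},\qquad \Sigma=M_{\mathrm f}+A\sum_u\mathbb E\,\eta^{\otimes2}(u,v).$$

The second sum obeys the ordinary central limit theorem. Given $W$, the atoms and the indices, the first obeys Lyapunov's theorem, with normalized variance converging in probability to $M_{\mathrm f}$. Thus $\Delta_N\to\mathbb N(0,\Sigma)$. Also, $\Delta_N$ is bounded in $L^2$.

Put $t_i=g(x_i;\theta)-g(x_i;\theta^*)$. These numbers are bounded, and the labels contribute

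$$\sum_i(y_i-p_{u_i})t_i-\tfrac12\sum_ip_{u_i}(1-p_{u_i})t_i^2+O\Big(\sum_ip_{u_i}|t_i|^3\Big)$$

to the log likelihood ratio. By Assumption 1, the remainder is $o_P(1)$, and so is the error from replacing $t_i$ by $h^\top\dot g(u_i,Wz_i)/\sqrt n$. For the atoms, $\max_l\|\eta(u(l),W\zeta_l)\|=o_P(\sqrt n)$, so their log densities can also be expanded to second order. Together these give

$$\log\frac{\mathrm d\mathbb P_h}{\mathrm d\mathbb P_0}=h^\top\Delta_N-\tfrac12h^\top\Sigma h+o_P(1).$$

In particular, $\mathbb P_h$ is contiguous to $\mathbb P_0$.

**Step 2: an information inequality.** Take a procedure that attains $V$, and put $T_N=\sqrt n(\hat\theta-\theta^*)$. Let $\mathcal K$ be the set of laws with mean zero and covariance at most $V$. It is convex and weakly compact.

Each of the countably many conditions in Assumption 2 holds in probability under $\mathbb P_0$, and hence under $\mathbb P_h$. So there are sets of pairs $(W,Q)$, with $\mathbb P_h$-probability tending to one, from which every sequence satisfies Assumption 2. Uniformly on these sets, the conditional law of $T_N-h$ approaches $\mathcal K$ in bounded Lipschitz distance. Otherwise some sequence would contradict attainability. By convexity, the law of $T_N-h$ under $\mathbb P_h$ also approaches $\mathcal K$.

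Any subsequence therefore has a further subsequence along which $(T_N,\Delta_N)\to(T,\Delta)$ under $\mathbb P_0$. Le Cam's third lemma gives

$$\mathbb E\{Te^{h^\top\Delta-h^\top\Sigma h/2}\}=h\quad\text{for all }h.$$

Since $T\in L^2$ and $\Delta$ is normal, we may differentiate at zero to get $\mathbb E(T\Delta^\top)=I$.

The statistic $T_N$ is a function of $(\mathcal Y,M,W)$. For a vector $c$, apply the Cauchy–Schwarz inequality to a bounded truncation of $c^\top T_N$ and to $\mathbb E(h^\top\Delta_N\mid\mathcal Y,M,W)$. Pass to the limit and then remove the truncation. Along any subsequence, this gives

$$(c^\top h)^2\le c^\top Vc\,\limsup\mathbb E\big[\mathbb E(h^\top\Delta_N\mid\mathcal Y,M,W)^2\big].$$

Taking $c=h$ shows that $V$ is nonsingular. Taking $c=V^{-1}h$ gives

$$h^\top V^{-1}h\le\limsup\mathbb E\big[\mathbb E(h^\top\Delta_N\mid\mathcal Y,M,W)^2\big].\tag{S.2}$$

**Step 3: the design induced by the encoder.** Given $\mathcal Y$, the message is a function of the atoms. Theorem 3 supplies measures $\lambda_l$, which depend on $\mathcal Y$ but not on $\eta$ or $h$. Let $n_l$ be the number of instances that use atom $l$, and let $Y_l$ be the number of positive ones among them. Define

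$$\mu^N_{u1}=\frac1n\mathbb E\sum_{u(l)=u}1\{Y_l\ge1\}\lambda_l,\qquad \mu^N_{u0}=\frac1n\mathbb E\sum_{u(l)=u}1\{Y_l=0\}\lambda_l.$$

The masses are bounded, and that of $\mu^N_{u1}$ is at most $N\gamma_up_u/n\le\nu_u$. Pass to a subsequence along which these measures converge weakly on $[0,1]$. By (5) and lower semicontinuity, the limit has cost at most $\kappa$ and has no mass at one. It is therefore a design $D_A$. With the numbers $\xi_{uj}$ of this design, choose

$$\eta(u,\cdot)=-\sum_{j\ge r}\xi_{uj}\,\dot g_j(u,\cdot).$$

Write $\bar g=\dot g-\dot g_0$ and $\psi_l=h^\top[1\{Y_l\ge1\}\bar g+\eta](u(l),\cdot)$. The $\psi_l$ belong to a fixed finite set of mean zero functions, and

$$\sqrt n\,h^\top\Delta_N=\sum_i(y_i-p_{u_i})h^\top\dot g_0(u_i)+\sum_l\psi_l(W\zeta_l)+\sum_l\{(Y_l-1)_+-n_lp_{u(l)}\}\,h^\top\bar g(u(l),W\zeta_l).$$

Consider the third sum. With $m_l=\mathbb EY_l\le C/A$, binomial moments give

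$$\mathbb E(Y_l-1)_+^2\le\mathbb E\{Y_l(Y_l-1)\}\le m_l^2,\qquad \mathbb E(n_lp_{u(l)})^2\le m_l^2+m_lp_{u(l)}.$$

Its terms are uncorrelated, so its second moment is at most $Cn\|h\|^2/A+o(n)$. Here $C$ does not depend on $A$.

The first sum is a function of $\mathcal Y$, with second moment $n\sum_u\nu_uh^\top G_{u0}h+o(n)$. The second sum has mean zero given $\mathcal Y$. Its conditional expectation given $(\mathcal Y,M,W)$ is therefore orthogonal to the first sum. By (6), that conditional expectation has second moment at most

$$n\sum_u\Big[\sum_{1\le j<r}\nu_uh^\top G_{uj}h+\sum_{j\ge r}\{a_{uj}(1-\xi_{uj})^2+b_{uj}\xi_{uj}^2\}h^\top G_{uj}h\Big]+o(n).$$

We passed to the limit in the series by dominated convergence. Now (S.1), (S.2) and the triangle inequality give, for every $h$,

$$(h^\top V^{-1}h)^{1/2}\le\{h^\top J(D_A)h\}^{1/2}+C\|h\|A^{-1/2}.$$

**Step 4: letting $A$ grow.** By Theorem 4, we may take $D_A$ to be supported on $[s_r,1)$. Its total mass is then at most $\kappa/R(s_r)$. Along some sequence $A\to\infty$, these designs converge weakly to a design $D$ of cost at most $\kappa$. Dominated convergence gives $J(D_A)\to J(D)$. Hence $V^{-1}\le J(D)$. ∎

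## S.3 Proof of Theorem 3

Write $\mathcal H$ for differential entropy and $\mathcal I$ for mutual information. We need a form of the entropy power inequality that tolerates weak dependence.

**Lemma S.1.** *Let $X,Y\in\mathbb R^m$ have a joint density bounded by a multiple of the standard normal density. For $0<t\le1/2$,*

$$\frac{\mathcal H(X)+\mathcal H(Y)}2\le\mathcal H\Big(\frac{X-Y}{\sqrt2}\Big)+\frac{\mathcal I(X;Y)}t+\frac{mt}2.$$

*Proof.* We use the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998). Suppose that orthogonal projections $\Pi_i$ and numbers $c_i>0$ satisfy $\sum c_i\Pi_i=I$. Then $\int\prod f_i(\Pi_ix)^{c_i}\mathrm dx\le1$ for all probability densities $f_i$ on their ranges. Taking $f_i$ to be the marginal densities of a vector $F$, Gibbs' inequality gives $\mathcal H(F)\le\sum c_i\mathcal H(\Pi_iF)$, as in Carlen and Cordero-Erausquin (2009).

Choose $\vartheta\in(0,\pi/2)$ with $\cos^2\vartheta=1/(2-t)$. The unit vectors $(\cos\vartheta,\pm\sin\vartheta)$ and $(0,1)$, with weights $1-t/2$, $1-t/2$ and $t$, decompose the identity of $\mathbb R^2$. Tensor them with $\mathbb R^m$ and take

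$$F=\Big(\frac{X+Y}{2\cos\vartheta},\ \frac{X-Y}{2\sin\vartheta}\Big).$$

The three projections are $X$, $Y$ and $(X-Y)/(2\sin\vartheta)$. Also, $\mathcal H(F)=\mathcal H(X,Y)-m\log\sin2\vartheta\ge\mathcal H(X,Y)$ and $-\log(\sqrt2\sin\vartheta)\le t/2$. Thus

$$\mathcal H(X,Y)\le(1-t/2)\{\mathcal H(X)+\mathcal H(Y)\}+t\,\mathcal H\{(X-Y)/\sqrt2\}+mt^2/2.$$

Rearranging proves the lemma. ∎

**Step 1: reduction to one degree.** Let $P_j$ be the Gegenbauer polynomials for the unit sphere in $\mathbb R^d$, normalized by $P_j(1)=1$. They satisfy $P_0=1$, $P_1(q)=q$ and

$$(j+d-2)P_{j+1}(q)=(2j+d-2)qP_j(q)-jP_{j-1}(q).$$

By induction, the coefficients of $d^{j/2}P_j(t/\sqrt d)$ converge to those of the Hermite polynomial $\mathrm{He}_j(t)$. Moreover, on $[-1,1]$,

$$|P_j(q)|\le C_j(|q|^j+d^{-j/2}),\qquad |P_j(q)-q^j|\le C_j/d.\tag{S.3}$$

Suppose that each $\psi_l(Wz_l)$ is replaced by a function of $(W,z_l)$ that is centered given $W$ and lies within $\epsilon$ of it in $L^2$. The square root of the left side of (6) then changes by at most $\epsilon\sqrt L$. We may therefore assume that only finitely many degrees occur.

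Each component of degree $j$ is a finite linear combination of functions $\mathrm{He}_j(e^\top Wz)$ with unit vectors $e$. Replace each of these by $d^{j/2}P_j(e^\top Wz/\|z\|)$. The $L^2$ error is $o(1)$, because $e^\top Wz(\sqrt d/\|z\|-1)\to0$ in every $L^p$. Write $W$ as the first $k$ rows of a uniform orthogonal matrix $O$. The component has now become $\phi_{lj}(Oz_l/\|z_l\|)$, where $\phi_{lj}$ is a spherical harmonic of degree $j$ with norm $\|\psi_l\|_{(j)}+o(1)$.

For unit vectors $x,x'$, Schur orthogonality gives

$$\mathbb E\{\phi(Ox)\phi'(Ox')\}=\langle\phi,\phi'\rangle P_j(x^\top x')$$

when both harmonics have degree $j$. The expectation is zero when their degrees differ.

Given $M$, let $\tilde Z$ be an independent copy of $Z$, drawn independently of $O$. The pair $(Z,\tilde Z)$ is exchangeable, and each matrix is marginally standard normal. Let $q_{lm}$ be the cosine of the angle between $z_l$ and $\tilde z_m$. After the replacements, the left side of (6) equals $\sum_jE_j$, where

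$$E_j=\mathbb E\sum_{l,m}\langle\phi_{lj},\phi_{mj}\rangle P_j(q_{lm}).$$

Each $E_j$ is the second moment of a conditional expectation of $\sum_l\phi_{lj}(Oz_l/\|z_l\|)$. So $E_j\le\sum_l\|\phi_{lj}\|^2$, which settles the degrees below $r$.

Now fix $j\ge r$, write $\phi_l=\phi_{lj}$, and scale so that $\|\phi_l\|\le1$. Fix $\delta\in(0,1/2)$. We will construct measures $\lambda_l$, depending only on the encoder and $\delta$, that satisfy (5) and

$$E_j\le\sum_l\|\phi_l\|^2\int s^j\mathrm d\lambda_l+O(\delta L)+o(L).\tag{S.4}$$

The constant in $O(\delta L)$ may depend on $j$ but not on $\delta$. All remainders will be uniform in the encoder and the $\phi_l$. There are countably many degrees, so letting $\delta\to0$ slowly enough then proves the theorem.

**Step 2: small overlaps.** This step is needed only for $r\ge3$. Put

$$X_l=\sum_m\langle\phi_l,\phi_m\rangle P_j(q_{lm})1\{|q_{lm}|\le\delta\}.$$

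First consider the product of the marginal laws of $z_l$ and $\tilde Z$. Under it, the $q_{lm}$, $m\le L$, are independent copies of a coordinate $q$ of a uniform unit vector. The even moments of $\sqrt d\,q$ are at most the standard normal ones, so $\mathbb Ee^{dq^2/4}\le\sqrt2$.

Let $X=P_j(q)1\{|q|\le\delta\}$ and $\tau=d/(8C_j\delta)$. Since $j\ge3$, (S.3) gives $\tau|X|\le dq^2/8+o(1)$ and $\mathbb EX^4=O(d^{-2j})$. Since $\mathbb EP_j(q)=0$, the mean of $X$ is exponentially small in $d$. For $|a|\le1$, the Cauchy–Schwarz inequality therefore gives

$$\mathbb Ee^{\tau aX}\le1+\tau|\mathbb EX|+\tau^2\mathbb E(X^2e^{\tau|X|})\le1+C_{j,\delta}\,d^{2-j}.$$

Return to the joint law. By the Donsker–Varadhan inequality,

$$\tau\,\mathbb EX_l\le\mathcal I(z_l;\tilde Z)+C_{j,\delta}Ld^{2-j}.$$

The rows of $Z$ are independent, so $\sum_l\mathcal I(z_l;\tilde Z)\le\mathcal I(Z;\tilde Z)\le B\log2$. Using $B=O(Ld)$ and $L=o(d^{j-1})$, we obtain

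$$\sum_l\mathbb EX_l\le O(\delta L)+o(L).$$

**Step 3: the remaining overlaps.** Let $\Gamma=Z\tilde Z^\top/d$. We define an event $\mathcal E$ and a matrix $\Gamma^*$ in two cases.

- For $r=2$, let $\mathcal E$ be the event that $ZZ^\top/d-I$ and $\tilde Z\tilde Z^\top/d-I$ have operator norm at most $3(\sqrt{L/d}+d^{-1/4})$. Put $\Gamma^*=\Gamma$.
- For $r\ge3$, let $\mathcal E$ be the event that all entries of these two matrices are at most $d^{-1/4}$ in absolute value. Put $\Gamma^*_{lm}=\Gamma_{lm}1\{|q_{lm}|>\delta\}$.

By standard Gaussian tail bounds, the probability of $\mathcal E^c$ is smaller than any power of $1/d$. Its contribution to $E_j$ is negligible.

On $\mathcal E$, every row and column of $\Gamma^*$ has Euclidean norm at most $1+o(1)$, and $\|\Gamma^*\|_{\rm op}\le C_\delta$. For $r=2$ this is immediate. For $r\ge3$, any set of at most $2/\delta^2+1$ rows of $\tilde Z/\sqrt d$ has Gram matrix $I+o(1)$. Their squared overlaps with $z_l$ thus sum to at most $1+o(1)$. So each row of $\Gamma^*$ has at most $2/\delta^2$ nonzero entries and has norm at most $1+o(1)$. The same holds for columns, which bounds the operator norm.

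In both cases, only $o(Ld)$ pairs $(l,m)$ remain on $\mathcal E$. For these pairs, (S.3) gives $|P_j(q_{lm})|\le\{1+o(1)\}|\Gamma^*_{lm}|^j+C_j/d$. Use $|\langle\phi_l,\phi_m\rangle|\le(\|\phi_l\|^2+\|\phi_m\|^2)/2$ and exchangeability. Writing $\Gamma_l^*$ for row $l$, and noting that $\sum_m|\Gamma^*_{lm}|^j\le\|\Gamma^*_l\|^j$, we get

$$E_j\le\sum_l\|\phi_l\|^2\,\mathbb E\big(1_{\mathcal E}\|\Gamma^*_l\|^j\big)+O(\delta L)+o(L).\tag{S.5}$$

**Step 4: construction of the measures.** We replace $\Gamma^*$ by a matrix $\Xi$ with few possible values. Set $\Xi=0$ outside $\mathcal E$. On $\mathcal E$, proceed as follows.

- For $r=2$, take the nearest point of a fixed $(L/d)$-net, in operator norm, of the ball of radius 2. The net can be chosen with at most $(Cd/L)^{L^2}$ points.
- For $r\ge3$, round the entries of $\Gamma^*$ toward zero to multiples of $1/d$. There are at most $(Ld)^{C_\delta L}$ possible results.

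In both cases, $\Xi$ takes $e^{o(Ld)}$ values and $\|\Xi\|_{\rm op}\le C_\delta$. Uniformly over outcomes and rows,

$$\|\Xi_l\|=1_{\mathcal E}\|\Gamma^*_l\|+o(1),\qquad \|\Xi_l\|^2=(\Xi\Gamma^\top)_{ll}+o(1).\tag{S.6}$$

Let $\Omega$ be any symmetric matrix that is a function of $\Xi$ and has bounded operator norm. Then

$$\mathbb E\operatorname{tr}\{\Omega(ZZ^\top/d-I)\}=o(L),\tag{S.7}$$

and the same holds for $\tilde Z$. Indeed, for a nonrandom $\Omega$ of norm at most one and $|t|\le1/4$,

$$\log\mathbb E\exp\big[t\operatorname{tr}\{\Omega(ZZ^\top-dI)\}\big]\le2t^2Ld.$$

For $t>0$, the expected maximum absolute value of $e^{o(Ld)}$ such traces is thus at most $o(Ld)/t+2tLd$. Letting $t\to0$ slowly proves (S.7).

Take a polar decomposition

$$\mathbb E(\Gamma\mid\Xi)=SU,$$

with $S\ge0$ and $U$ orthogonal. Let $\bar S$ and $S_\delta$ be obtained by capping the eigenvalues of $S$ at $1$ and at $1-\delta$, respectively. Define $\lambda_l$ by

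$$\int\varphi\,\mathrm d\lambda_l=\mathbb E\{\varphi(S_\delta)\}_{ll}\quad\text{for continuous }\varphi.$$

Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue above one. Then

$$\operatorname{tr}(\Pi S)=\frac1d\,\mathbb E\big(\langle\Pi Z,\Pi U\tilde Z\rangle\mid\Xi\big)\le\frac1{2d}\,\mathbb E\big(\|\Pi Z\|_F^2+\|\Pi U\tilde Z\|_F^2\mid\Xi\big).$$

By (S.7), $\mathbb E\operatorname{tr}(S-\bar S)=\mathbb E\operatorname{tr}\{\Pi(S-I)\}=o(L)$.

Put $e_l=\{\Xi U^\top(S-\bar S)\}_{ll}$. Then $\sum_l|e_l|\le\|\Xi\|_{\rm op}\operatorname{tr}(S-\bar S)$, which has mean $o(L)$. Conditioning the second identity in (S.6) on $\Xi$ gives

$$\|\Xi_l\|^2=(\Xi U^\top\bar S)_{ll}+e_l+o(1)\le\tfrac12\|\Xi_l\|^2+\tfrac12(\bar S^2)_{ll}+|e_l|+o(1).$$

Both $\|\Xi_l\|^2$ and $(\bar S^2)_{ll}$ are at most $1+o(1)$. Applying Jensen's inequality to the spectral measure of $\bar S$ at coordinate $l$, we obtain

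$$\|\Xi_l\|^j\le\{(\bar S^2)_{ll}\}^{j/2}+C|e_l|+o(1)\le(\bar S^j)_{ll}+C|e_l|+o(1).$$

Finally, $(\bar S^j)_{ll}\le(S_\delta^j)_{ll}+j\delta$. Together with (S.5) and (S.6), this proves (S.4).

**Step 5: the cost.** Let $\Theta=(M,\Xi)$ and $\mathcal H_0=(Ld/2)\log(2\pi e)$. The variable $\Theta$ takes at most $2^Be^{o(Ld)}$ values, and it determines the orthogonal matrix $U$. So both $\mathcal H(Z\mid\Theta)$ and $\mathcal H(U\tilde Z\mid\Theta)$ are at least $\mathcal H_0-B\log2-o(Ld)$.

Since $Z$ and $\tilde Z$ are independent given $M$,

$$\mathcal I(Z;U\tilde Z\mid\Theta)\le\mathcal I(Z,\Xi;\tilde Z\mid M)=\mathcal I(\Xi;\tilde Z\mid M,Z)=o(Ld).$$

Let $F=(Z-U\tilde Z)/\sqrt2$. Given any value of $\Theta$ with positive probability, $(Z,U\tilde Z)$ meets the density condition of Lemma S.1. Apply the lemma, average over $\Theta$, and let $t\to0$ slowly. This gives

$$\mathcal H(F\mid\Theta)\ge\mathcal H_0-B\log2-o(Ld).\tag{S.8}$$

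For an upper bound, put $\Omega=(I-S_\delta)^{-1}$, whose norm is at most $1/\delta$. By (S.7) and the definition of $S$,

$$\frac1d\,\mathbb E\operatorname{tr}(\Omega FF^\top)=\mathbb E\operatorname{tr}\{\Omega(I-S)\}+o(L)\le L+o(L).$$

Compare $F$ with a matrix whose columns are independent $\mathbb N(0,\Omega^{-1})$ vectors. Gibbs' inequality gives

$$\mathcal H(F\mid\Theta)\le\mathcal H_0-\frac d2\,\mathbb E\log\det\Omega+o(Ld).\tag{S.9}$$

Combining (S.8) and (S.9),

$$\sum_l\int R\,\mathrm d\lambda_l=\tfrac12\,\mathbb E\log_2\det\Omega\le B/d+o(L).$$

This is (5). ∎

## S.4 Proof of Theorem 4

Let $F(t)=R(t^{1/j})$. With $s=t^{1/j}$, the derivative $F'(t)$ is proportional to $s^{1-j}/(1-s)$. So $F$ is first strictly concave and then strictly convex.

The function $tF'(t)-F(t)$ starts at zero, has derivative $tF''(t)$, and tends to infinity as $t\to1$. It thus has a unique zero $t_j$ in $(0,1)$, which lies in the convex range. Hence $s_j=t_j^{1/j}$ is the unique minimizer. The function $\bar F$ that equals $\ell_jt$ on $[0,t_j]$ and $F$ on $[t_j,1)$ is a convex minorant of $F$.

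For the first claim, move any mass at $s<s_r$ to $s_r$ and multiply it by $(s/s_r)^r$. Neither the mass nor the cost increases, and no moment of order at least $r$ decreases. Since $ab/(a+b)$ is nondecreasing in both arguments, $J(D)$ does not decrease.

Now suppose that only one degree $j\ge r$ is present. Then $J(D)$ depends on the design only through $a_{uj}$ and $b_{uj}$. The negative instances of stratum $u$ cost at least $\ell_jb_{uj}$, with equality at fidelity $s_j$.

For the positive instances, complete $\mu_{u1}/\nu_u$ to a probability measure by adding mass at zero. By Jensen's inequality, their cost is at least $\nu_u\bar F(a_{uj}/\nu_u)$. If $a_{uj}/\nu_u\le t_j$, equality holds for mass $a_{uj}/t_j$ at $s_j$. Otherwise it holds for mass $\nu_u$ at $(a_{uj}/\nu_u)^{1/j}$. ∎
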